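\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Ev}{\mathcal E}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Ent}{\mathrm{Ent}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Nonasymptotic Laplace approximation for discontinuous likelihoods\\ under arbitrary misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the log-marginal likelihood of partition models, such as threshold regressions, change-planes, trees and linear classifiers, up to an error proportional to the dimension $d$. The bound is non-asymptotic and holds for every prior on the partition. For hyperplanes, the complexity penalty is $(d-1)\log(n/d)+O(d)$ for all $d\le n$. The true distribution must have noisy responses, but the expected log-likelihood may have any shape as a function of the partition. In particular, the result covers cube-root problems and problems with many pseudo-true partitions. Posterior concentration is a conclusion rather than a hypothesis: in fixed dimension, the posterior of the partition has width $1/n$ around a random center.
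\end{abstract}

\section{Introduction}
Let $z_i=(x_i,y_i)$, $i=1,\ldots,n$, be independent covariate-response pairs from a distribution $\PP$. A working model with log-likelihood $\ell(\theta)$ and a prior $\pi$ on $\Theta$ produce the posterior and the marginal likelihood
\begin{equation}\label{eq:Z}
\gamma(d\theta)=\Z^{-1}e^{\ell(\theta)}\pi(d\theta),\qquad \Z=\int_\Theta e^{\ell(\theta)}\pi(d\theta).
\end{equation}
We call $\sup\ell-\log\Z$ the penalty. It is the amount a Bayes factor charges for the complexity of the model. For a regular model, the Laplace approximation gives a penalty of $\frac12\log n$ per parameter \citep{schwarz}.

\citet{bp} showed that this conclusion needs neither a correct model nor a Gaussian posterior. They bounded $\log\Z$ from both sides with error $O(d)$, under conditions on a fixed neighborhood of the pseudo-true parameter. There, the expected log-likelihood must be comparable to a quadratic, the centered log-likelihood must oscillate by $O(d)$, and the posterior must place most of its mass. Much finer expansions are now available for smooth likelihoods \citep{kk}, and there is a separate theory for analytic singular models \citep{watanabe}.

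These results leave out models that split the covariate space into regimes. If such a model is correct, a threshold is estimated at rate $1/n$ \citep{ih}, and it costs $\log n$ rather than $\frac12\log n$. For change-points on the line, modified information criteria have been derived by \citet{zs} and, for step-function regression, by \citet{ghh}. Misspecification changes the problem entirely. When a step function is fitted to a smooth curve, the expected log-likelihood is quadratic in the threshold, and the estimator converges at rate $n^{-1/3}$ \citep{kp,by,bm}. At that scale the log-likelihood is a rough random field of amplitude $n^{1/3}$, so no fixed neighborhood satisfies the conditions of \citet{bp}. The curvature suggests a penalty of $\frac12\log n$ per threshold, the rate of estimation suggests $\frac13\log n$, and the well-specified theory suggests $\log n$. Work on posteriors for such objectives has treated posterior means \citep{jpw} or smoothed the discontinuity \citep{ol}. To our knowledge, the penalty has not been determined.

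We prove that the penalty for the partition does not depend on the misspecification. Up to $O(d)$, it is minus the log prior mass of the partitions that disagree with the best one on a fraction $d/n$ of the population. No assumption is made on a pseudo-true partition, on margins or curvature, or on the prior of the partition, and $d$ may be as large as $n$. Replacing the integral in \eqref{eq:Z} by its largest term and counting the terms gives an error of order $d\log(n/d)$, which is as large as the penalty itself. The task is to remove the logarithm.

This requires showing that the near-maximizers of a rough empirical process occupy very little volume, whatever its mean function. For related questions about Gaussian processes, see \citet{molchan}, \citet{monch} and \citet{ota}. Our proof uses no Gaussian approximation. It samples the partition from coarse to fine, with a higher temperature at coarser scales, and computes the response of this sampler to one extra observation. The multi-temperature recursion is borrowed from spin glass theory \citep{guerra}; see \citet{aa} for its use in learning. We also use the stability principle of differential privacy \citep{mt,dwork} and Lipschitz partitions of unity in doubling spaces, in the spirit of \citet{ln}. The key observation is that, for discontinuous models, all scales contribute to the response with the same sign. Each scale can therefore be bounded separately.

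\section{Main result}\label{sec:main}
The parameter is $\theta=(\tau,\beta)\in\Theta=\T\times\Bs$. The partition $\tau$ maps the covariate space to a countable set of labels, and $\beta$ describes the model within regimes. The log-likelihood is
\[
\ell(\theta)=\sum_{i=1}^n g_\theta(z_i),\qquad g_\theta(z)=g\{z,\eta_\theta(x)\},\qquad \eta_\theta(x)=f_\beta\{x,\tau(x)\},
\]
where the predictor $\eta_\theta$ takes values in a subset $I$ of a Euclidean space. The main example is $\eta_\theta(x)=\beta_{\tau(x)}$. We do not require $e^g$ to be a density, so Gibbs posteriors are included. Let $\widehat\ell(\tau)=\sup_\beta\ell(\tau,\beta)$ be the profile log-likelihood, and put
\[
\rho(\tau,\tau')=\PP\{\tau(x)\ne\tau'(x)\},\qquad B(\tau,r)=\{\tau'\in\T:\rho(\tau,\tau')\le r\}.
\]
A set $Q\subseteq\T$ is identified with $Q\times\Bs$. All maps are assumed jointly measurable, and the suprema below measurable. We fix $1\le d\le n$ and $A\ge2$. In this section and the appendices, $C,C_0,C_1$ are positive constants depending only on $A$. Conditions on expectations given $x$ are required for every $x$.

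\begin{assumption}[Likelihood ratio]\label{a:lik}
The diameter of $I$ is at most $A$. There is a function $b(z)\ge1$ with $\E(e^{b/A}\mid x)\le A$ such that $|g(z,\eta)-g(z,\eta')|\le b(z)|\eta-\eta'|$ for $\eta,\eta'\in I$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
There is a function $\xi$ with $|\xi(z,\eta)|\le b(z)$ and $\E\{\xi(z,\eta)\mid x\}=1$ such that, for $\eta,\eta'\in I$,
\begin{align}
\E[\xi(z,\eta)\{g(z,\eta)-g(z,\eta')\}\mid x]&\ge|\eta-\eta'|^2/A,\label{eq:xi1}\\
\E\{|\xi(z,\eta)-\xi(z,\eta')|\,e^{b/A}\mid x\}&\le A|\eta-\eta'|.\label{eq:xi2}
\end{align}
\end{assumption}

\begin{assumption}[Jumps]\label{a:jump}
For all $\theta=(\tau,\beta)$ and $\theta'=(\tau',\beta')$ in $\Theta$,
\[
\E\big[|\eta_\theta(x)-\eta_{\theta'}(x)|^2\,\ind\{\tau(x)\ne\tau'(x)\}\big]\ge\rho(\tau,\tau')/A.
\]
\end{assumption}

\begin{assumption}[Dimension]\label{a:dim}
(i) Every ball in $\T$ is covered by at most $e^{Ad}$ balls of half its radius. (ii) For $\epsilon\in(0,1]$, the class $\{f_\beta\}$ contains an $\epsilon$-net in the supremum norm with at most $(2/\epsilon)^{Ad}$ elements. (iii) If $\omega_1,\ldots,\omega_n$ are standard exponential variables, independent of each other and of the data, then for each fixed $\tau$,
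\[
\E\sup_{\tau'\in B(\tau,2d/n)}\sum_{i=1}^n\omega_i\ind\{\tau'(x_i)\ne\tau(x_i)\}\le Ad.
\]
\end{assumption}

\begin{assumption}[Regular parameters]\label{a:reg}
The prior is a product $\pi_1(d\tau)\pi_2(d\beta)$. There are a fixed positive definite matrix $H$ and an event $\Ev$ of probability at least $1-\delta$ on which
\[
\Big|\log\int e^{s\{\ell(\tau,\beta)-\widehat\ell(\tau)\}}\pi_2(d\beta)+\frac{\log|H|}2\Big|\le\frac{Ad}s\qquad\text{for all }\tau\in\T,\ s\in(0,1].
\]
\end{assumption}

Assumption \ref{a:noise} says that any value of the predictor can be made optimal by a signed reweighting of the responses. It does not ask $\PP$ to be close to the model. In a generalized linear model, Assumptions \ref{a:lik} and \ref{a:noise} hold whenever $y$ given $x$ is sub-exponential with variance bounded away from zero. Assumption \ref{a:jump} says that the working model is discontinuous; the truth may be smooth. Assumptions \ref{a:jump} and \ref{a:dim} involve $\PP$ only through the law of the covariates.

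Assumption \ref{a:reg} is the ordinary Laplace approximation in $\beta$, with the partition held fixed and error $O(d)$. It is vacuous when there is no $\beta$, in which case $|H|=1$ and $\delta=0$. The prior $\pi_1$ is arbitrary. It may be discrete, depend on $n$, or vanish near the best partitions.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:lik}--\ref{a:reg} hold, and define
\[
S=\sup_{\tau\in\T}\big[\widehat\ell(\tau)+\log\pi_1\{B(\tau,d/n)\}\big].
\]
Then
\begin{equation}\label{eq:main}
\E\Big\{\Big|\log\Z-S+\frac{\log|H|}2\Big|\,\ind_\Ev\Big\}\le Cd.
\end{equation}
In particular, for $\epsilon\in(0,1)$, the error is at most $Cd/\epsilon$ with probability at least $1-\delta-\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:width}
Under the same assumptions, for $R\ge1$ and $\epsilon\in(0,1)$, with probability at least $1-\delta-\epsilon$,
\[
\sup_{\tau\in\T}\gamma\{B(\tau,Rd/n)\}\ge1-e^{Cd/\epsilon}R^{-1/5}.
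\]
\end{corollary}

Both statements are proved in Appendix \ref{app:main}, from a concentration theorem proved in Appendix \ref{app:conc}. The curvature of $\E\ell$ in $\tau$ does not appear in \eqref{eq:main}, even when it exists and is nondegenerate. For fixed $d$, Corollary \ref{cor:width} says that the posterior of $\tau$ has width $O_{\PP}(1/n)$. In a cube-root problem this is smaller than the estimation error by a factor $n^{2/3}$. We have not optimized the exponent $1/5$.

Some noise is necessary. If $y\equiv0$ and the working model is Gaussian with levels $\pm1$, then $\ell$ is constant and the penalty is zero. Moreover, the insensitivity to $\PP$ has no counterpart for smooth models. Take $x\sim N(0,I_2)$ and the working model $N(u^\top x,1)$, with $u$ uniform on the unit circle. If the model is correct, the penalty is $\frac12\log n+O_\PP(1)$. If $y$ is standard normal and independent of $x$, the second derivative of $\ell$ along the circle is uniformly $O_\PP(n^{1/2})$, and the penalty is at most $\frac14\log n+O_\PP(1)$. Finally, Assumption \ref{a:jump} excludes a redundant split between regimes whose levels can coincide. We make no claim about that case.

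\section{Verification of assumptions}
In this section, constants depend only on the bounds stated in each example, and never on $n$ or, for hyperplanes, on $d$.

\subsection{Verification of Assumptions \ref{a:lik} and \ref{a:noise}}\label{ssec:glm}
Consider a canonical generalized linear model, $g(z,\eta)=y\eta-a(\eta)$, where $I$ is a compact interval on which $a''$ is continuous and positive. Let $m(x)$ and $\sigma^2(x)$ be the true conditional mean and variance of $y$. Suppose that, for a constant $A_0$,
\begin{equation}\label{eq:truth}
\E(e^{|y|/A_0}\mid x)\le A_0,\qquad\sigma^2(x)\ge1/A_0.
\end{equation}
Take $b$ to be a large multiple of $1+|y|$, and
\[
\xi(z,\eta)=1+\{a'(\eta)-m(x)\}\{y-m(x)\}/\sigma^2(x).
\]
Then $\E(\xi\mid x)=1$ and $\E(\xi y\mid x)=a'(\eta)$. The left side of \eqref{eq:xi1} equals $a(\eta')-a(\eta)-a'(\eta)(\eta'-\eta)$, which is at least $(\eta-\eta')^2\min_Ia''/2$. The remaining conditions are immediate for large $A$. For binary responses, \eqref{eq:truth} only keeps the success probability away from $0$ and $1$.

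For quantile regression at level $q\in(0,1)$, let $g(z,\eta)=-(y-\eta)(q-\ind\{y<\eta\})$. Suppose the true conditional density $p(y\mid x)$ is bounded below for $y$ within distance one of $I$. Take $b$ constant and $\xi(z,\eta)=\ind\{\eta-q\le y\le\eta+1-q\}/p(y\mid x)$. The reweighted response is uniform with $q$th quantile $\eta$. With $t=|\eta-\eta'|$, the left side of \eqref{eq:xi1} is therefore at least $t\min(t,q,1-q)/2$, and the left side of \eqref{eq:xi2} is at most $2te^{b/A}$. No moments of $y$ are needed.

\subsection{Verification of Assumption \ref{a:dim}}\label{ssec:dim}
Part (ii) is clear when $\eta_\theta(x)=\beta_{\tau(x)}$ with a fixed number $K$ of regimes. We check (i) and (iii) for two classes.

\medskip\noindent\textbf{Hyperplanes.} Let $d\ge2$ and $\tau_u(x)=\mathrm{sign}(u^\top x)$ for unit vectors $u\in\mathbb R^d$, with $\mathrm{sign}(0)=1$. Assume that every two-dimensional orthogonal projection of $x$ has a density lying between $A_0^{-1}\ind\{\|\cdot\|\le A_0^{-1}\}$ and $A_0(1+\|\cdot\|)^{-4}$. The standard Gaussian law satisfies this with a universal $A_0$, as do all isotropic log-concave laws. Integration over a wedge shows that $\rho(\tau_u,\tau_{u'})$ is comparable to the angle between $u$ and $u'$. This gives (i) by comparison of volumes. If $\pi_1$ has a density between $e^{-A_0d}$ and $e^{A_0d}$ relative to the uniform law, it also gives
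\begin{equation}\label{eq:mass}
\log\pi_1\{B(\tau,d/n)\}=-(d-1)\log(n/d)+O(d)\quad\text{uniformly in }\tau.
\end{equation}

Part (iii) is trivial if $n\le Cd$. Otherwise, there is $r=C'd/n$ such that each member of $B(\tau_u,2d/n)$ disagrees with $\tau_u$ only where $|u^\top x|\le r|v^\top x|$, for some unit vector $v\perp u$. Let $x^\perp$ be the component of $x$ orthogonal to $u$, and put $\zeta=r\ind\{|u^\top x|>r\}x^\perp/|u^\top x|$. The indicator of disagreement is at most
\[
\ind\{|u^\top x|\le r\}+\min\{1,(v^\top\zeta)^2\}.
\]
The upper density bound gives $\PP(|u^\top x|\le r)\le Cr$ and $\E(v^\top\zeta)^2\le Cr^2\int_r^\infty s^{-2}ds=Cr$. Hence $\E\|\zeta\|^2\le Crd$. By symmetrization with independent signs $\varepsilon_i$ and the contraction inequality \citep[Theorem 4.12]{lt}, the expectation in (iii) is at most
\[
Cnr+C\,\E\Big\|\sum_i\varepsilon_i\omega_i\zeta_i\Big\|\le Cnr+C(nrd)^{1/2}\le Cd.
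\]

\medskip\noindent\textbf{Trees.} Let $x$ have a density bounded above and below on a unit cube. Fix a binary tree with $K$ leaves and its splitting variables, and set $d=K$. Let the $d-1$ thresholds range over a small box around a point at which all leaves have positive volume. Moving every threshold by at most $r$ changes labels only within $d-1$ fixed slabs of width $2r$. Conversely, a threshold that moves by $r$ sends a set of volume of order $r$ to a different subtree. Thus $\rho$ is comparable to the Euclidean distance between thresholds, and (i) and (iii) follow. So does \eqref{eq:mass}, for a prior density bounded above and below.

\subsection{Verification of Assumptions \ref{a:jump} and \ref{a:reg}}
If the levels are fixed and distinct, both assumptions hold trivially. Theorem \ref{thm:main} and \eqref{eq:mass} then give the following.

\begin{corollary}\label{cor:class}
For the hyperplane model of \S\ref{ssec:dim} with two fixed distinct levels, and either likelihood of \S\ref{ssec:glm} under the conditions stated there,
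\[
\E\big|\log\Z-\sup\ell+(d-1)\log(n/d)\big|\le Cd\qquad\text{for all }2\le d\le n.
\]
\end{corollary}

The logistic likelihood with levels $\pm\lambda$ yields the Gibbs posterior for the classification error with learning rate $\lambda$. In this case the corollary holds uniformly over all measurable success probabilities $m(x)$ bounded away from $0$ and $1$.

For unknown levels, consistency without a rate is enough. Consider the generalized linear model with $\eta_\theta(x)=\beta_{\tau(x)}$ and $\beta\in I^K$, under \eqref{eq:truth}. Let $\pi_2$ have a density bounded above and below. Use either class of \S\ref{ssec:dim}, with the tree thresholds now ranging over $[0,1]^{d-1}$. Suppose that the following hold uniformly in $n$. The function $\E g_\theta$ has a bounded number of maximizers. At each of them the regimes have positive probability, and the levels are distinct and interior to $I$. For each $\epsilon>0$, the function $\E g_\theta$ is bounded away from its maximum outside the Euclidean $\epsilon$-neighborhoods of the maximizers.

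\begin{corollary}\label{cor:levels}
Under these conditions, if $d=o(n)$, then
\[
\log\Z=\sup\ell-\frac K2\log n-(d-1)\log(n/d)+O_\PP(d).
\]
For a tree with $K$ leaves, the penalty is $(3K/2-1)\log n+O_\PP(1)$.
\end{corollary}

\begin{proof}
The regimes form a VC class of dimension $O(d)$. The sample averages of $\ind\{\tau(x)=j\}$ and $y\ind\{\tau(x)=j\}$ are therefore uniformly within $O_\PP\{(d/n)^{1/2}\}$ of their means \citep[Theorems 2.6.7 and 2.14.1]{vw}. The same follows for $\ell/n$.

Fix a maximizer $(\tau^*,\beta^*)$. Let $\Bs_0$ be a cube centered at $\beta^*$ whose sides are disjoint closed subintervals of $I$. Let $\T_0$ be a small cap or box around $\tau^*$. Assumptions \ref{a:lik}--\ref{a:dim} hold on $\T_0\times\Bs_0$. So does \eqref{eq:mass} for balls in $\T_0$, because $B(\tau,d/n)\cap\T_0$ contains a cap or box of radius of order $d/n$.

We have $\E\{y\mid\tau^*(x)=j\}=a'(\beta_j^*)$. If $\T_0$ is small enough, then with probability tending to one the following holds for all $\tau\in\T_0$: the maximizer of $\ell(\tau,\cdot)$ lies in the concentric cube of half the size of $\Bs_0$, and $-\nabla_\beta^2\ell$ is diagonal with entries of order $n$. Gaussian integration gives Assumption \ref{a:reg} with $H=nI_K$. Normalizing the restriction of $\pi_1$ shifts $\log\Z$ and $S$ equally. Theorem \ref{thm:main} thus gives the stated formula for the integral over $\T_0\times\Bs_0$, with the supremum taken over that set.

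Outside these finitely many sets, $\ell\le\sup\ell-n/C$ with probability tending to one. That region is negligible because the penalty is $o(n)$. Summing the contributions proves the result.
\end{proof}

For example, a stump fitted to a smooth curve has three parameters and, typically, a nonsingular expected Hessian. Its penalty is nevertheless $2\log n$, and not $\frac32\log n$.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\tilde b=b/(8A)$. We use two results. The first concerns the fractional posterior $\gamma_\alpha(d\theta)\propto e^{\alpha\ell(\theta)}\pi(d\theta)$ \citep{bpy}, and is proved in Appendix \ref{app:conc}.

\begin{theorem}\label{thm:conc}
Let Assumptions \ref{a:lik}--\ref{a:jump} and \ref{a:dim}(i)--(ii) hold. There is $\alpha\in(0,1/(8A^2)]$, depending only on $A$, such that for every prior on $\Theta$ and every $R\ge1$,
\[
\E\Big[-\log\sup_{\tau\in\T}\gamma_\alpha\{B(\tau,Rd/n)\}\Big]\le CdR^{-1/5}.
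\]
\end{theorem}

The restriction on $\alpha$ ensures that $\alpha|g_\theta-g_{\theta'}|\le\tilde b$ for all $\theta,\theta'$. The second result is proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:select}
Given an independent sample from $\PP$, let $V$ be drawn from a data-dependent density $\Lambda$ relative to a fixed $\sigma$-finite measure. Let $\epsilon\in[0,1]$. Suppose that for each $i$ there is a function $\Lambda_i$, not depending on $z_i$, with $e^{-\epsilon\tilde b(z_i)}\Lambda_i\le\Lambda\le e^{\epsilon\tilde b(z_i)}\Lambda_i$. Then, given $V$ and $z_1,\ldots,z_{i-1}$, the observation $z_i$ has a density $q_i$ relative to $\PP$ with $|q_i-1|\le A\epsilon e^{\tilde b}$.
\end{lemma}

Put $r=d/n$. Using a maximal set of points with pairwise distances exceeding $r/2$, divide $\T$ into finitely many cells $Q\subseteq B(\tau_Q,r/2)$. By Assumption \ref{a:dim}(i), a ball of radius $r$ meets at most $e^{Cd}$ cells. Discard the cells of prior mass zero. Define
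\[
\nu=\sum_Q\pi_1(\cdot\mid Q),\qquad\widetilde\pi_1=\sum_Q\pi_1(Q)^\alpha\pi_1(\cdot\mid Q),\qquad L(\tau)=\widehat\ell(\tau)+\log\pi_1(Q)\quad(\tau\in Q).
\]
Since $Q\subseteq B(\tau,r)$ for $\tau\in Q$, we have $L\le S$. For $E\subseteq\T$, let $\Z(E)=\int_Ee^\ell d\pi$ and $\widetilde\Z(E)=\int_Ee^{\alpha\ell}d\widetilde\pi_1d\pi_2$. Write $\widetilde\Z=\widetilde\Z(\T)$ and $h_0=|H|^{-1/2}$. On $\Ev$, Assumption \ref{a:reg} gives
\begin{equation}\label{eq:profile}
\Z(E)\approx h_0\int_Ee^Ld\nu,\qquad\widetilde\Z(E)\approx h_0\int_Ee^{\alpha L}d\nu,
\end{equation}
where $\approx$ means equality up to a factor between $e^{-Cd}$ and $e^{Cd}$. Apply Theorem \ref{thm:conc} with $R=1$ to the normalization of $\widetilde\pi_1\otimes\pi_2$. It shows that
\[
X=\log\{\widetilde\Z/\max_Q\widetilde\Z(Q)\}\ge0\quad\text{satisfies}\quad\E X\le Cd.
\]

\medskip\noindent\textbf{Upper bound.} Since $L\le S$ and $\nu(Q)=1$, on $\Ev$ we have
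\begin{equation}\label{eq:upper}
\Z(E)\le e^{Cd+(1-\alpha)S}\widetilde\Z(E)\le e^{Cd+X}h_0e^S\,\widetilde\Z(E)/\widetilde\Z.
\end{equation}
Taking $E=\T$ gives the upper half of \eqref{eq:main}.

\medskip\noindent\textbf{Lower bound.} We must rule out that the maximum of the likelihood is a narrow spike. Let $Q^+=B(\tau_Q,2r)$ and
\[
\Z^+(Q)=\pi_1(Q)^\alpha\int\sup_{\tau\in Q^+}e^{\alpha\ell(\tau,\beta)}\pi_2(d\beta),\qquad\Z^+=\sum_Q\Z^+(Q),\qquad Y=\log(\Z^+/\widetilde\Z)\ge0.
\]
If $\pi_1\{B(\tau,r)\}>0$, some cell meeting $B(\tau,r)$ has $\pi_1(Q)\ge e^{-Cd}\pi_1\{B(\tau,r)\}$, and then $\tau\in Q^+$. Hence $\Z^+\ge e^{-Cd}h_0e^{\alpha S}$ on $\Ev$. Jensen's inequality and \eqref{eq:profile} give $\widetilde\Z(Q)\le e^{Cd}h_0(\Z/h_0)^\alpha$ for every $Q$. As $\Z^+=e^{X+Y}\max_Q\widetilde\Z(Q)$, we obtain
\begin{equation}\label{eq:lower}
\Z\ge h_0e^Se^{-C(d+X+Y)}\quad\text{on }\Ev.
\end{equation}
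It remains to prove that $\E Y\le Cd$. Put
\[
\Psi_Q=\sup_{\tau\in Q^+}\sum_ib(z_i)\ind\{\tau(x_i)\ne\tau_Q(x_i)\}.
\]
For fixed $\beta$, the oscillation of $\ell(\cdot,\beta)$ on $Q^+$ is at most $2A\Psi_Q$. Thus $\widetilde\Z(Q)\ge e^{-2\alpha A\Psi_Q}\Z^+(Q)$. Draw a cell $V$ with probabilities $\Z^+(Q)/\Z^+$. By Jensen's inequality, $\E Y\le2\alpha A\,\E\Psi_V$.

Including $z_i$ multiplies each $\Z^+(Q)$ by a number between $\inf_\theta e^{\alpha g_\theta(z_i)}$ and $\sup_\theta e^{\alpha g_\theta(z_i)}$. Lemma \ref{lem:select} therefore applies to $V$ with $\epsilon=1$. Let $k_i=\lfloor b(z_i)\rfloor$. By Assumption \ref{a:lik}, the law of $(x_i,k_i)$ given $V$ and the earlier pairs is bounded by $C\,\PP(dx)e^{-k/(2A)}$. It thus has density at most $C_1$ relative to the law of $(x,\lfloor2A\omega\rfloor)$, where $\omega$ is standard exponential and independent of $x$.

Given $V$, we may consequently generate the $n$ pairs in order by rejection sampling from independent copies of $(x,\omega)$. The number $N$ of proposals is a stopping time with mean $C_1n$. For an accepted proposal, $b(z_i)\le2k_i\le4A\omega$. Split the proposals into blocks of length $n$. Then $\Psi_V$ is at most $4A$ times the sum, over the blocks that are used, of the supremum in Assumption \ref{a:dim}(iii) with center $\tau_V$. The event $\{N>(j-1)n\}$ that block $j$ is used is independent of that block. Therefore
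\[
\E(\Psi_V\mid V)\le4A\cdot Ad\cdot\E\lceil N/n\rceil\le Cd.
\]
This proves Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:width}]
By \eqref{eq:upper} and \eqref{eq:lower}, on $\Ev$ we have $\gamma(E)\le e^{C(d+X+Y)}\widetilde\Z(E)/\widetilde\Z$ for all $E$. By Theorem \ref{thm:conc} and the inequality $1-p\le-\log p$, the variable $\inf_\tau\widetilde\Z\{B(\tau,Rd/n)^c\}/\widetilde\Z$ has mean at most $CdR^{-1/5}$. Apply Markov's inequality to this variable and to $X+Y$.
\end{proof}

\section{Posterior concentration around a random center}\label{app:conc}
We prove Theorem \ref{thm:conc}. We may assume $Rd/n<1$. Set
\[
r_k=2^kRd/n,\qquad t_k=nr_k/d=2^kR,
\]
and let $J$ be the first index with $r_J\ge1$, so that $r_J<2$. For a constant $\alpha\le1/(8A^2)$ to be chosen below, define
\[
\alpha_k=\alpha2^{-k/8}\quad(0\le k\le J),\qquad\alpha_{J+1}=0,\qquad\kappa_k=\alpha_k-\alpha_{k+1}.
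\]
Then $\kappa_k\ge(1-2^{-1/8})\alpha_k$ and $\sum_{k=0}^J\kappa_k=\alpha$.

\subsection{A multiscale sampler}
A fixed nested partition of $\T$ would not serve, because a boundary could cut through the peak of the likelihood. We use overlapping sets built from the following lemma, which is proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:pou}
For every ball $B=B(\bar\tau,r)$, there are at most $e^{2Ad}$ points $\bar\tau_l$ and measurable functions $\phi_l:B\to[0,1]$ with the following properties. The functions sum to one, $\phi_l$ vanishes outside $B(\bar\tau_l,r/2)$, and
\begin{equation}\label{eq:pou}
\sum_l\ \sup_{\tau\in B\cap B(\tau',s)}\phi_l(\tau)\le e^{Cds/r}\qquad(\tau'\in B,\ s>0).
\end{equation}
\end{lemma}

Fix one such family for each center and radius. We construct a tree that does not depend on the data. A node $v$ at level $k$ has a center $\bar\tau_v$ and a set $Q_v\subseteq B(\bar\tau_v,r_k)$. The root $v_J$ has set $\T$ and an arbitrary center. For $k\ge1$, take the family attached to $B(\bar\tau_v,r_k)$. The children of $v$ are the pairs $(l,u)$ with $u\in(0,1)$. The child $(l,u)$ has level $k-1$, center $\bar\tau_l$ and set $\{\tau\in Q_v:\phi_l(\tau)>u\}$. Let $\mm$ be counting measure in $l$ times Lebesgue measure in $u$. For each $\tau\in Q_v$, the children containing $\tau$ have $\mm$-measure exactly one.

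Let $G(Q)=\alpha^{-1}\log\int_Qe^{\alpha\ell}d\pi$. Define $F(v)=G(Q_v)$ at level zero, and at level $k\ge1$ define
\[
F(v)=\frac1{\alpha_k}\log\int e^{\alpha_kF(v')}\mm(dv'),
\]
where the integral is over the children of $v$. Then $F(v)\ge G(Q_v)$ by induction. Indeed, $G(Q_{v'})\le G(Q_v)$ and $\alpha_k\le\alpha$, so if $\pi(Q_v)>0$,
\[
\int e^{\alpha_kG(Q_{v'})}\mm(dv')\ge e^{(\alpha_k-\alpha)G(Q_v)}\int e^{\alpha G(Q_{v'})}\mm(dv')=e^{\alpha_kG(Q_v)}.
\]
Nodes of prior mass zero have $F=-\infty$ and play no role.

Let $\mu$ be the law of the following path $(v_J,\ldots,v_0,\theta)$. Given $v_k$, the child $v_{k-1}$ has $\mm$-density
\[
p_k=\exp[\alpha_k\{F(v_{k-1})-F(v_k)\}].
\]
Given $v_0$, the parameter $\theta$ has law $\gamma_\alpha(\cdot\mid Q_{v_0})$. Write $\langle\cdot\rangle$ for averages under $\mu$ with the data fixed, and put $\Ent_k=\langle-\log p_k\rangle$. Along every path,
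\[
G(\T)\le F(v_J)=G(Q_{v_0})-\sum_{k=1}^J\alpha_k^{-1}\log p_k,
\]
and $Q_{v_0}$ lies in a ball of radius $r_0$. Averaging gives
\begin{equation}\label{eq:chain}
-\log\sup_\tau\gamma_\alpha\{B(\tau,r_0)\}\le\sum_{k=1}^J2^{k/8}\Ent_k.
\end{equation}
We bound these entropies through the spread $s_k=\langle\rho(\tau,\tau')\rangle$, where $\theta$ and $\theta'$ are the endpoints of two conditionally independent continuations of the path from $v_k$.

\subsection{The spread at one scale}
\begin{lemma}\label{lem:spread}
For a suitable $\alpha$ depending only on $A$, we have $\E s_k\le Cr_k2^{k/8}t_k^{-2/5}$ for $1\le k\le J$.
\end{lemma}

\begin{proof}
Write $r=r_k$, $t=t_k\ge2$, $\epsilon=t^{-1/2}$ and $\bar\tau=\bar\tau_{v_k}$. Fix a maximal subset of $\T$ with pairwise distances exceeding $\epsilon r$, and an $\epsilon$-net as in Assumption \ref{a:dim}(ii). Round $\theta$ by a fixed rule to a point $\theta^\circ=(\tau^\circ,\beta^\circ)$ of these nets. Then
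\begin{equation}\label{eq:round}
\rho(\tau,\tau^\circ)\le\epsilon r,\qquad|\eta_\theta(x)-\eta_{\theta^\circ}(x)|\le\epsilon+A\ind\{\tau(x)\ne\tau^\circ(x)\}.
\end{equation}
To each path we attach the functions
\[
w(x)=\ind\{\tau^\circ(x)\ne\bar\tau(x)\}+2r-\rho(\tau^\circ,\bar\tau),\qquad h(z)=w(x)\,\xi\{z,\eta_{\theta^\circ}(x)\}.
\]
Since $\rho(\tau^\circ,\bar\tau)\le2r<4$, we have $0\le w\le5$. For every fixed path, $\int w\,d\PP=\int h\,d\PP=2r$.

Take an additional observation $z_{n+1}$, and let $\mu^+$ be the sampler on the same tree built from all $n+1$ observations. Draw the path from $\mu^+$, and set
\[
U=\frac1{n+1}\sum_{i=1}^{n+1}h(z_i)-2r.
\]
We estimate $\E U$ in two ways.

\medskip\noindent\textbf{Treatment of the lower bound.} Write $z=(x,y)$ for $z_{n+1}$, and let $\Delta_j$ be the change in $F(v_j)$ caused by adding $z$. Then $d\mu^+/d\mu=e^W$, where
\[
W=\alpha(g_\theta-\Delta_0)+\sum_{j=1}^J\alpha_j(\Delta_{j-1}-\Delta_j)=\sum_{j=0}^J\kappa_j(g_\theta-\Delta_j),\qquad g_\theta=g_\theta(z).
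\]
The observations are exchangeable and $\mu$ does not depend on $z$. Hence
\begin{equation}\label{eq:addone}
\E U=\E\big\langle h(z)(e^W-1)\big\rangle.
\end{equation}

Fix a path. Let $\langle\cdot\rangle_j$ average over a second endpoint $\theta'$ drawn from $\mu(\cdot\mid v_j)$, and put
\[
\psi=g_{\theta'}-g_\theta,\qquad D_j=\big\langle|\eta_\theta(x)-\eta_{\theta'}(x)|^2\big\rangle_j.
\]
By construction, $e^{\alpha\Delta_0}=\langle e^{\alpha g_{\theta'}}\rangle_0$, and $e^{\alpha_j\Delta_j}$ is the conditional $\mu$-mean of $e^{\alpha_j\Delta_{j-1}}$ given $v_j$. Since $\alpha_j\le\alpha$, induction and Jensen's inequality yield
\[
\langle\psi\rangle_j\le\Delta_j-g_\theta\le\alpha^{-1}\log\langle e^{\alpha\psi}\rangle_j\le\alpha^{-1}\langle e^{\alpha\psi}-1\rangle_j.
\]
In particular, each $\Delta_j$ lies between $\inf_{\theta'}g_{\theta'}(z)$ and $\sup_{\theta'}g_{\theta'}(z)$, and so $|W|\le\tilde b$. We also have $\alpha|\psi|\le\tilde b$ and $\langle\psi^2\rangle_j\le b^2D_j$. It follows that
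\[
0\le\Delta_j-g_\theta-\langle\psi\rangle_j\le\tfrac12\alpha b^2e^{\tilde b}D_j,\qquad(\Delta_j-g_\theta)^2\le b^2e^{2\tilde b}D_j.
\]
By the Cauchy--Schwarz inequality, $W^2\le\alpha\sum_j\kappa_j(\Delta_j-g_\theta)^2$. Using $|e^W-1-W|\le W^2e^{\tilde b}/2$, we obtain
\[
\Big|e^W-1+\sum_j\kappa_j\langle\psi\rangle_j\Big|\le\alpha b^2e^{3\tilde b}\sum_j\kappa_jD_j.
\]
Assumption \ref{a:lik} gives $\E(b^3e^{3\tilde b}\mid x)\le C_0$, where $C_0$ does not involve $\alpha$. We now fix
\[
\alpha=\min\{1/(8A^2),\,1/(2AC_0)\}.
\]
Multiply by $\xi\{z,\eta_\theta(x)\}$ and integrate over $y$, holding $x$, the path and the first $n$ observations fixed. By \eqref{eq:xi1},
\begin{equation}\label{eq:sign}
\E\big[\xi\{z,\eta_\theta(x)\}(e^W-1)\mid x\big]\ge\frac1{2A}\sum_j\kappa_jD_j\ge\frac{\kappa_kD_k}{2A}.
\end{equation}
This holds for each $x$, and the other scales could be dropped because their terms are nonnegative.

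Since $|e^W-1|\le e^{b/A}$, condition \eqref{eq:xi2} shows that replacing $\eta_\theta$ by $\eta_{\theta^\circ}$ inside $\xi$ changes the left side of \eqref{eq:sign} by at most $A|\eta_\theta(x)-\eta_{\theta^\circ}(x)|$. Also $D_k\le A^2$ and $w(x)\ge\ind\{\tau(x)\ne\bar\tau(x)\}-\ind\{\tau(x)\ne\tau^\circ(x)\}$. Multiplying by $w$ and using \eqref{eq:round} and \eqref{eq:addone}, we get
\[
\E U\ge\frac{\kappa_k}{2A}\,\E\big\langle\ind\{\tau(x)\ne\bar\tau(x)\}D_k\big\rangle-C\epsilon r.
\]
Given $v_k$, the two endpoints are exchangeable and share the center $\bar\tau$. Moreover,
\[
\ind\{\tau(x)\ne\bar\tau(x)\}+\ind\{\tau'(x)\ne\bar\tau(x)\}\ge\ind\{\tau(x)\ne\tau'(x)\}.
\]
As $x$ is independent of $\mu$, Assumption \ref{a:jump} now gives
\begin{equation}\label{eq:Ulow}
\E U\ge\frac{\kappa_k}{4A^2}\,\E s_k-C\epsilon r.
\end{equation}

\medskip\noindent\textbf{Treatment of the upper bound.} The top of the path depends only weakly on each observation, and the rest of the path has few choices for $h$. Let $k'=\min(J,\lceil4\log_2t\rceil)$. Then $k'\ge k$ and $\alpha_{k'+1}\le\alpha\epsilon$. Let $V=(v_J,\ldots,v_{k'})$ under $\mu^+$. Including the observation $z_i$ changes the log-density of $V$ by
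\[
\sum_{j>k'}\alpha_j(\Delta_{j-1}-\Delta_j)=\sum_{j>k'}\kappa_j(\Delta_{k'}-\Delta_j),
\]
where the increments now refer to $z_i$. This is at most $\alpha_{k'+1}Ab(z_i)\le\epsilon\tilde b(z_i)$ in absolute value. Lemma \ref{lem:select} therefore gives conditional densities with $|q_i-1|\le A\epsilon e^{\tilde b}$.

The function $h$ is determined by $(\bar\tau,\tau^\circ,\beta^\circ)$. Given $V$, there are at most $e^{2Ad(k'-k)}$ possible centers $\bar\tau$, since centers do not depend on the variables $u$. For each center, Assumption \ref{a:dim} leaves at most $(2/\epsilon)^{Cd}$ choices of $\tau^\circ\in B(\bar\tau,2r)$ and $\beta^\circ$. Thus $h$ belongs to a family that is determined by $V$ and has at most $e^{Cd\log t}$ members.

Fix a member $h$ and take $\lambda=\epsilon/(40A)$, so that $\lambda|h|\le\tilde b$. We have $|h|\le wb$ and $h^2\le5wb^2$, where $w$ is a function of $x$ with mean $2r$. By Assumption \ref{a:lik},
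\[
\int e^{\lambda h}q_i\,d\PP\le1+\lambda\int hq_i\,d\PP+\lambda^2\int h^2e^{\tilde b}q_i\,d\PP\le\exp\{\lambda(2r+C\epsilon r)\}.
\]
Iterate this over $i$, sum over the family, and apply Jensen's inequality. Since $d/n=\epsilon^2r$, the result is
\begin{equation}\label{eq:Uup}
\E U\le C\epsilon r+\frac{Cd\log t}{\lambda(n+1)}\le C\epsilon r\log t.
\end{equation}
Together, \eqref{eq:Ulow} and \eqref{eq:Uup} give $\E s_k\le Cr2^{k/8}t^{-1/2}\log t$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}
Fix $k\ge1$, a node $v_k$ and a point $\tau'\in Q_{v_k}$. For a child $v$, let $D(v)$ be the distance from $\tau'$ to $Q_v$, with $D(v)=\infty$ if $Q_v$ is empty. By \eqref{eq:pou}, $\mm(D<s)\le e^{\lambda s}$ with $\lambda=Cd/r_k$. For $\epsilon>0$ and $\lambda'=\lambda(1+1/\epsilon)$,
\[
\int e^{-\lambda'D}d\mm=\int_0^\infty\lambda'e^{-\lambda's}\,\mm(D<s)\,ds\le\frac{\lambda'}{\lambda'-\lambda}=1+\epsilon.
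\]
The Kullback--Leibler divergence of $p_k$ from the density proportional to $e^{-\lambda'D}$ is nonnegative. Hence
\[
-\int p_k\log p_k\,d\mm\le\lambda'\int Dp_k\,d\mm+\epsilon.
\]
The endpoint $\tau$ of the path lies in $Q_{v_{k-1}}$, so $D(v_{k-1})\le\rho(\tau,\tau')$. Average over $\tau'$ drawn independently from $\mu(\cdot\mid v_k)$, and then over $v_k$. This gives
\[
\Ent_k\le Cd(1+1/\epsilon)s_k/r_k+\epsilon.
\]
Choose $\epsilon=2^{-11k/80}R^{-1/5}\le1$. Lemma \ref{lem:spread} says that $\E s_k/r_k\le C\epsilon^2$, and therefore $\E\Ent_k\le Cd\epsilon$. By \eqref{eq:chain},
\[
\E\Big[-\log\sup_\tau\gamma_\alpha\{B(\tau,r_0)\}\Big]\le CdR^{-1/5}\sum_{k\ge1}2^{-k/80}\le CdR^{-1/5}.
\]
This proves Theorem \ref{thm:conc}.\qed

\section{Some auxiliary results}\label{app:aux}
\subsection{Proof of Lemma \ref{lem:select}}
Given $V$ and all the other observations, $z_i$ has a density $q$ relative to $\PP$ that is proportional to $\Lambda/\Lambda_i$. By Jensen's inequality, $\E e^{\epsilon\tilde b}\le A^\epsilon$ and $\E e^{-\epsilon\tilde b}\ge A^{-\epsilon}$. Thus $|\log q|\le\epsilon(\tilde b+\log A)$. By convexity in $\epsilon$,
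\[
|q-1|\le e^{\epsilon(\tilde b+\log A)}-1\le A\epsilon e^{\tilde b}.
\]
Averaging over the later observations preserves this bound.\qed

\subsection{Proof of Lemma \ref{lem:pou}}
Put $p=2Ad$. Cover $B$ by $N\le e^p$ balls $B(\bar\tau_l,r/4)$, and define
\[
\zeta_l(\tau)=\{2-4\rho(\tau,\bar\tau_l)/r\}_+,\qquad\phi_l(\tau)=\zeta_l(\tau)^p/\|\zeta(\tau)\|_p^p.
\]
On $B$ we have $\|\zeta(\tau)\|_p\ge1$, and only \eqref{eq:pou} needs proof. Let $\tau,\tau'\in B$ with $\rho(\tau,\tau')\le s$. Each coordinate of $\zeta(\tau)-\zeta(\tau')$ is at most $4s/r$ in absolute value. Since $N^{1/p}\le e$, Minkowski's inequality gives, with $\chi=1+4es/r$,
\[
\|\zeta(\tau')\|_p\le\chi\|\zeta(\tau)\|_p,\qquad\sum_l\{\zeta_l(\tau')+4s/r\}^p\le\chi^p\|\zeta(\tau')\|_p^p.
\]
The first inequality implies $\phi_l(\tau)\le\chi^p\{\zeta_l(\tau')+4s/r\}^p/\|\zeta(\tau')\|_p^p$. By the second, the left side of \eqref{eq:pou} is at most $\chi^{2p}\le e^{Cds/r}$.\qed

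\end{document}
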